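\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\V}{\mathcal V}
\newcommand{\N}{\mathcal N}
\newcommand{\pto}{\overset{p}{\longrightarrow}}

\title{A Short Proof of Invariance under\\ Dynamic Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Yang and Sandberg (2026) that
patch removal makes contaminated and uncontaminated subsample estimators of a
VARMA model asymptotically equivalent. The proof consists of three inequalities.
It bounds each retained residual separately and compares both estimators with one
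reference criterion. It needs no assumption on the contamination rate and removes
a factor, equal to the number of trimmed observations, from the decay condition.
The original theorem also asserts that pure autoregressions need no decay
condition. We prove this for additive outliers and show that it is false for
innovative outliers. For the latter we prove a corrected version that allows
outliers of any magnitude.
\end{abstract}

\section{Introduction}

An outlier in a time series affects more than one term of an estimation
criterion, because later residuals are computed from it. Deleting the term at
which it occurs is therefore not enough. Yang and Sandberg (2026), henceforth YS,
propose to delete the next $\kappa$ terms as well, an operation they call patch
removal. Their main result, Theorem~2, states that the resulting estimator
differs by $o_p(1)$ from the one that clean data would have produced on the same
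indices.

Their proof, the only one we know of, has four stages. It transfers separation
and sharpness of the clean criterion to the reduced index set. It follows each
outlier forward in time and sums over outliers, to show that the whole vector of
residual distortions vanishes in $\ell^1$ and $\ell^2$. It converts these norms
into a bound on the criterion by the Cauchy--Schwarz inequality. Finally, it
transfers separation once more and compares the optimisers.

Two observations make most of this unnecessary. First, the criterion is an
average, so only the largest distortion needs to be small. Looking backward from
a retained index bounds that distortion by the tail of a filter, however many
outliers there are. Second, the two estimators need not be compared with each
other. Both nearly minimise the clean criterion \emph{before} patch removal, for
which separation and sharpness are assumed, so nothing has to be transferred. The
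resulting proof uses no auxiliary lemma and requires weaker hypotheses.

One case of the original statement cannot be proved. YS claim that in a VAR($p$)
model the choice $\kappa=p$ makes their decay condition redundant. We show that
this fails under innovative outliers, even for least squares in a Gaussian AR(1)
model. A separate argument restores the claim for the usual loss functions when
the trimming proportion vanishes and the clean estimator is consistent.

Existing work supplies the ingredients. The two outlier types go back to Fox
(1972). Their effects on autoregressive estimation, including the comparatively
benign role of innovative outliers, are discussed by Denby and Martin (1979) and
Maronna et al.\ (2006). Muler et al.\ (2009) limit propagation by modifying the
residuals. Bhatia et al.\ (2016) exploit the fact that an additive outlier
corrupts a finite block of autoregressive residuals, and Berenguer-Rico and
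Nielsen (2026) study least trimmed squares in dynamic regressions with outlying
errors. The framework below, and the idea of combining filter decay with an
increment bound on the loss, belong to YS. Our last inequality, which they also
use, is the standard one for extremum estimators; see van der Vaart (1998,
Theorem~5.7) and P\"otscher and Prucha (1997, Lemma~3.1). Hjort and Pollard
(1993, Lemma~2) give a convex version with a random reference criterion. The
simplification lies in the choice of norm and of reference criterion.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:est} states the
assumptions and the invariance theorem. Section~\ref{sec:scope} treats the
exceptional case, and Section~\ref{sec:concl} concludes. Proofs are in the
appendix. The first of them is the proof of the main theorem and is independent
of the rest.

\section{Contamination and the Propagation Filter}\label{sec:model}

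The clean $d$-dimensional process satisfies
$\phi_0(L)x_t=\theta_0(L)\varepsilon_t$, where $L$ is the lag operator. The
parameter space $\V$ contains $\varphi_0=(\phi_0,\theta_0)$ and consists of
causal and invertible pairs $\varphi=(\phi,\theta)$ of orders $p$ and $q$. Thus
$\phi(0)=\theta(0)=I$, and $\det\phi(z)$ and $\det\theta(z)$ have no zeros in
$|z|\le1$. We write $|\cdot|$ for the Euclidean norm and the associated operator
norm.

Let $\delta_t\in\{0,1\}$ indicate an outlier of size $\zeta_t$ at time
$t\in\{1,\dots,T\}$, with $\delta_t=0$ for $t\le0$. These variables may depend on
$T$ and on the clean process in any way. Under additive outliers (AO) and
innovative outliers (IO), the observations are respectively
\[
y_t=x_t+\delta_t\zeta_t
\qquad\text{and}\qquad
y_t=x_t+\phi_0^{-1}(L)\delta_t\zeta_t .
\]
With $\pi(L)=\theta^{-1}(L)\phi(L)$, the clean and contaminated residuals are
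$e_t(\varphi)=\pi(L)x_t$ and $\tilde e_t(\varphi)=\pi(L)y_t$. By linearity,
\begin{equation}\label{eq:filter}
\tilde e_t(\varphi)-e_t(\varphi)
=\sum_{j\ge0}c_j(\varphi)\,\delta_{t-j}\zeta_{t-j},
\end{equation}
where the \emph{propagation filter} $\sum_jc_j(\varphi)L^j$ is $\pi(L)$ under AO
and $\pi(L)\phi_0^{-1}(L)$ under IO. The largest outlier has size
$Z_T=\max_{t\le T}|\delta_t\zeta_t|$, which YS denote by
$\|\delta_T\zeta_T\|_\infty$.

\section{Subsample-based Estimation after Patch Removal}\label{sec:est}

\subsection{Criteria and retained indices}

Let $H_T\subset\{1,\dots,T\}$ be a possibly random set whose complement $H_T^c$
in $\{1,\dots,T\}$ has $\alpha T$ elements. Patch removal replaces it by
\[
S=S^\kappa H_T=H_T\setminus\bigcup_{s\in H_T^c}\{s+1,\dots,s+\kappa\}.
\]
Both $\alpha$ and $\kappa$ may depend on $T$. For an index set $H$, let
$f_T(\varphi,H)$ be a criterion computed from $\{e_t(\varphi):t\in H\}$, and let
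$\tilde f_T(\varphi,H)$ be the same criterion computed from the contaminated
residuals. Let
\[
\hat\varphi_T,\quad\hat\varphi_T^\kappa,\quad\tilde\varphi_T^\kappa
\qquad\text{minimise}\qquad
f_T(\cdot,H_T),\quad f_T(\cdot,S),\quad\tilde f_T(\cdot,S)
\]
over $\V$, respectively. In the notation of YS these are $\hat\varphi_T(H_T)$,
$(K^\kappa\hat\varphi_T)(H_T)$ and $(K^\kappa\tilde\varphi_T)(H_T)$. As there,
$S$ is taken to be nonempty and the optimisers to exist. Maximisation is covered
by changing the sign of the criterion.

\subsection{Stability, contamination and regularity}

We list the assumptions of YS with their original numbering. The first two
concern the clean criterion.

\begin{assumption}[Separation and sharpness]\label{a1}
There are an open set $\N\subset\V$ and positive constants $\eta_r$, $r\ge0$,
such that for each $r>0$, with probability tending to one,

(i) $f_T(\varphi,H_T)\ge\inf_{\N}f_T(\cdot,H_T)+\eta_0$ for all
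$\varphi\in\V\setminus\N$;

(ii) $f_T(\varphi,H_T)\ge f_T(\hat\varphi_T,H_T)+\eta_r$ for all $\varphi\in\N$
with $\|\varphi-\hat\varphi_T\|\ge r$.
\end{assumption}

\begin{assumption}[Stability]\label{a2}
$\sup_{\varphi\in\V}|f_T(\varphi,S)-f_T(\varphi,H_T)|\pto0$.
\end{assumption}

The next three concern the outliers.

\begin{assumption}[Rate]\label{a3}
$\limsup_TT^{-1}\sum_{t\le T}\delta_t\le\bar\alpha$ for some $\bar\alpha<1/2$.
\end{assumption}

\begin{assumption}[Exclusion]\label{a4}
The event $E_T=\{\delta_t=0\text{ for all }t\in H_T\}$ has probability tending to
one.
\end{assumption}

\begin{assumption}[Decay]\label{a5}
$\alpha T\,Z_TR^\kappa\to0$, where $M<\infty$ and $R\in(0,1)$ satisfy
$|c_j(\varphi)|\le MR^j$ for all $j\ge0$ and $\varphi\in\V$.
\end{assumption}

YS introduce $M$ and $R$ as decay constants for $\pi(L)$. In the proof of their
Lemma~1 they take them to be uniform over $\V$ and apply the same bound to the IO
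filter. Assumption~\ref{a5} spells out this meaning, and Section~\ref{sec:scope}
shows that the theorem fails without it. Such constants always exist when $\V$ is
compact, by Cauchy's estimate on a circle of radius slightly greater than one.

The last assumption concerns the loss.

\begin{assumption}[Regularity]\label{a6}
(a) $f_T(\varphi,H)=|H|^{-1}\sum_{t\in H}m_t(e_t(\varphi))$ for $H=H_T$ and
$H=S$.

(b) For some constant $C$ and all $t,x,y$,
\[
|m_t(y)-m_t(x)|\le C(1+|x|+|y-x|)\,|y-x|.
\]

(c) $Q_T:=\sup_{\varphi\in\V}|S|^{-1}\sum_{t\in S}|e_t(\varphi)|^2=O_p(1)$.
\end{assumption}

\subsection{Asymptotic invariance}

On $E_T$, contamination enters our argument through a single quantity,
\begin{equation}\label{eq:b}
b_T=Z_T\,\sup_{\varphi\in\V}\sum_{j>\kappa}|c_j(\varphi)|.
\end{equation}

\begin{theorem}[Invariance under contamination]\label{thm:main}
Let Assumptions~\ref{a1}, \ref{a2}, \ref{a4} and \ref{a6} hold, under AO or IO
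contamination. If $b_T\pto0$, then both $\tilde\varphi_T^\kappa-\hat\varphi_T$
and $\hat\varphi_T^\kappa-\hat\varphi_T$ tend to zero in probability, and hence
\begin{equation}\label{eq:inv}
\tilde\varphi_T^\kappa-\hat\varphi_T^\kappa\pto0 .
\end{equation}
The condition $b_T\pto0$ holds under Assumption~\ref{a5}. It holds without
Assumption~\ref{a5} in a VAR($p$) model with AO contamination and $\kappa=p$.
\end{theorem}

\begin{corollary}[Consistency]\label{cor}
In the setting of Theorem~\ref{thm:main}, $\hat\varphi_T\pto\varphi_0$ implies
$\tilde\varphi_T^\kappa\pto\varphi_0$.
\end{corollary}

These statements contain Theorem~2 and Corollary~2 of YS, except for the case
disproved in the next section. Assumption~\ref{a3} is not used. Moreover,
$b_T\le MZ_TR^\kappa/(1-R)$, so the factor $\alpha T$ can be deleted from
Assumption~\ref{a5}. For bounded outliers any sequence $\kappa\to\infty$ gives
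$b_T\to0$, whereas Assumption~\ref{a5} requires $\kappa$ to be at least of order
$\log(\alpha T)$ when the outliers have constant size.

\section{Scope of the assumptions}\label{sec:scope}

YS also assert \eqref{eq:inv} without Assumption~\ref{a5} for a VAR($p$) model
with IO contamination and $\kappa=p$, on the ground that the residual patch is
finite. The patch is indeed finite at $\varphi_0$, but the criterion is evaluated
throughout $\V$. In an AR(1) model the IO filter is
$(1-\varphi L)/(1-\varphi_0L)$, so that
\[
c_j(\varphi)=(\varphi_0-\varphi)\varphi_0^{\,j-1},\qquad j\ge1.
\]
In general none of these coefficients vanishes. The next result shows that the
conclusion itself can fail.

\begin{proposition}\label{prop:counter}
Let $x_t=x_{t-1}/2+\varepsilon_t$ be stationary with independent $N(0,1)$
innovations, let $\V=[0,3/4]$, and let $H_T$ be the set of uncontaminated
indices. Consider IO contamination in either of the following designs.

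(a) $m_t(x)=x^2$ and $\kappa=1$, with outliers $\zeta_t=\varepsilon_{t+2}$ at
$t=1,4,7,\dots$.

(b) $m_t(x)=4|x|-x^2$ and either $\kappa=1$ or $\kappa=\lceil\log_2T\rceil$, with
the single outlier $\zeta_1=2^\kappa T$.

Then Assumptions~\ref{a1}--\ref{a4} and \ref{a6} hold, and $\hat\varphi_T$ and
$\hat\varphi_T^\kappa$ are consistent for $\varphi_0=1/2$, but
$\tilde\varphi_T^\kappa$ is not.
\end{proposition}

Both designs retain a positive fraction of the sample and meet the feasibility
condition $\limsup\alpha(\kappa+1)<1$ of YS. Design (a) uses the freedom, which
their framework allows, to let the outliers depend on the clean process. In
design (b) the outlier is deterministic.

Design (b) also settles the meaning of $R$. With $\kappa=\lceil\log_2T\rceil$ and
$R=1/8$ we have $\alpha TZ_TR^\kappa\le1/T$. This $R$ is a valid decay rate for
$\pi(L)=1-\varphi L$ throughout $\V$, and for the IO filter at $\varphi_0$.
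Neither property can therefore replace the uniform bound in
Assumption~\ref{a5}.

The claim of YS does hold once the features behind these designs are excluded.

\begin{theorem}[Innovative outliers of arbitrary magnitude]\label{thm:io}
Consider a VAR($p$) model with IO contamination, $\kappa=p$ and bounded $\V$. Let
Assumptions~\ref{a1}, \ref{a2}, \ref{a4} and \ref{a6} hold, and suppose that

(i) $\alpha\to0$;

(ii) $m_t=m\ge0$, and $m(x)\to\sup m\le\infty$ as $|x|\to\infty$;

(iii) $\{|x_t|^2\}$ is uniformly integrable and $\hat\varphi_T\pto\varphi_0$.

Then \eqref{eq:inv} holds and $\tilde\varphi_T^\kappa\pto\varphi_0$, with no
restriction on $Z_T$.
\end{theorem}

Condition (i) is the one YS propose for verifying Assumption~\ref{a2} in VAR
models. Condition (ii) covers the quadratic, absolute, quantile, Huber, bisquare
and truncated quadratic losses. Neither condition can be dropped, since design
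(a) violates only (i), and design (b) with $\kappa=1$ violates only (ii).

\section{Conclusion}\label{sec:concl}

Invariance under patch removal follows from a bound on the tail of the
propagation filter and one comparison with the original clean criterion. The
number of outliers plays no part in the bound. The same viewpoint explains why a
patch of length $p$ removes the effect of additive outliers from an
autoregression but not that of innovative outliers, for which the shape of the
loss also matters. As in YS, the results are conditional on a retained set that
excludes the outliers. They do not address how to find that set, nor the limiting
distribution of the estimator.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Berenguer-Rico, V. and B. Nielsen (2026). Least trimmed squares:
Cointegration and outliers. \emph{Oxford Bulletin of Economics and Statistics},
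doi:10.1111/obes.70077.
\item Bhatia, K., P. Jain, P. Kamalaruban, and P. Kar (2016). Efficient and
consistent robust time series analysis. arXiv:1607.00146.
\item Denby, L. and R. D. Martin (1979). Robust estimation of the first-order
autoregressive parameter. \emph{Journal of the American Statistical Association}
74, 140--146.
\item Fox, A. J. (1972). Outliers in time series. \emph{Journal of the Royal
Statistical Society, Series B} 34, 350--363.
\item Hjort, N. L. and D. Pollard (1993). Asymptotics for minimisers of convex
processes. Preprint, arXiv:1107.3806.
\item Maronna, R. A., R. D. Martin, and V. J. Yohai (2006). \emph{Robust
Statistics: Theory and Methods}. Wiley.
\item Muler, N., D. Pe\~na, and V. J. Yohai (2009). Robust estimation for ARMA
models. \emph{Annals of Statistics} 37, 816--840.
\item P\"otscher, B. M. and I. R. Prucha (1997). \emph{Dynamic Nonlinear
Econometric Models: Asymptotic Theory}. Springer.
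\item Szemer\'edi, E. (1969). On sets of integers containing no four elements in
arithmetic progression. \emph{Acta Mathematica Academiae Scientiarum Hungaricae}
20, 89--104.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge
University Press.
\item Yang, Y. and R. Sandberg (2026). Subsample-based estimation under dynamic
contamination. arXiv:2604.17676.
\end{list}

\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}]
By Assumption~\ref{a4} we may work on $E_T$. If $t\in S$, none of
$t-\kappa,\dots,t$ lies in $H_T^c$, so the terms with $j\le\kappa$ in
\eqref{eq:filter} vanish. Hence
\begin{equation}\label{eq:one}
|\tilde e_t(\varphi)-e_t(\varphi)|\le b_T
\qquad(t\in S,\ \varphi\in\V).
\end{equation}
Averaging Assumption~\ref{a6}(b) over $S$ and using $|e|\le1+|e|^2$ gives
\begin{equation}\label{eq:two}
\sup_{\varphi\in\V}|\tilde f_T(\varphi,S)-f_T(\varphi,S)|
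\le C(2+Q_T+b_T)\,b_T\pto0 .
\end{equation}
Put $F=f_T(\cdot,H_T)$. Let $G$ be either $f_T(\cdot,S)$ or
$\tilde f_T(\cdot,S)$, and let $\psi$ minimise $G$. In both cases
$D_T=\sup_{\V}|G-F|\pto0$, by Assumption~\ref{a2} and \eqref{eq:two}, and
\begin{equation}\label{eq:three}
F(\psi)\le G(\psi)+D_T\le G(\hat\varphi_T)+D_T\le F(\hat\varphi_T)+2D_T .
\end{equation}
Fix $r>0$. With probability tending to one, $2D_T<\min(\eta_0,\eta_r)$ and both
parts of Assumption~\ref{a1} hold. Since $\inf_{\N}F\ge F(\hat\varphi_T)$, part
(i) then forces $\psi\in\N$, and part (ii) forces $\|\psi-\hat\varphi_T\|<r$.
Thus both estimators equal $\hat\varphi_T+o_p(1)$, which gives \eqref{eq:inv} and
the corollary.

It remains to check the two sufficient conditions. On $E_T$, either $Z_T=0$ or
$\alpha T=|H_T^c|\ge1$, so Assumption~\ref{a5} gives
$b_T\le M\alpha TZ_TR^\kappa/(1-R)\to0$. In a VAR($p$) model under AO, $c_j=0$
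for $j>p$, so $b_T=0$ when $\kappa=p$.
\end{proof}

The remaining proofs concern only Section~\ref{sec:scope}.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Assumptions~\ref{a3} and \ref{a4} hold by construction. Assumption~\ref{a6} holds
with $C=4$, part (c) following from $|e_t(\varphi)|\le|x_t|+|x_{t-1}|$. The
residual $e_t(\varphi)=x_t-\varphi x_{t-1}$ is centred Gaussian with variance
$\sigma^2=1+\frac43(\varphi-\frac12)^2\in[1,\frac43]$. Its expected loss is
$\sigma^2$ in (a) and $4\sqrt{2/\pi}\,\sigma-\sigma^2$ in (b). Both increase
strictly with $\sigma$ on this range, so both are uniquely minimised at
$\varphi=1/2$.

By the ergodic theorem, applied along residue classes modulo three in (a),
$f_T(\cdot,H_T)$ and $f_T(\cdot,S)$ converge to the expected loss. The
convergence is uniform, because $\V$ is compact and the $t$-th summand is
Lipschitz in $\varphi$ with constant $O(1+x_t^2+x_{t-1}^2)$. This gives
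Assumption~\ref{a2}. Outside any neighbourhood of $1/2$ the limit exceeds its
minimum by a positive constant. Both clean estimators are therefore consistent,
and Assumption~\ref{a1} holds with $\N=(1/4,3/4)$.

\emph{Design (a).} The set $S$ consists of the multiples of three. For $t=3k$,
\[
\tilde e_t(\varphi)=\varepsilon_t-(\varphi-\tfrac12)y_{t-1},\qquad
y_{t-1}=\tfrac12\varepsilon_t+w_t,\qquad
w_t=x_{t-1}+\tfrac12\sum_{i=1}^{k-1}8^{i-k}\varepsilon_{3i}.
\]
Hence $\tilde\varphi_T^\kappa$ is the point of $\V$ nearest to
\[
\frac12+\frac{|S|^{-1}\sum_{t\in S}\varepsilon_ty_{t-1}}
{|S|^{-1}\sum_{t\in S}y_{t-1}^2}.
\]
The variable $w_t$ has bounded variance and depends only on innovations before
$t$, so the products $\varepsilon_tw_t$ are centred and uncorrelated with bounded
variance. The numerator therefore tends to $1/2$ in probability, while the
denominator is $O_p(1)$. The ratio cannot tend to zero in probability. Since
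$1/2$ is interior to $\V$, the estimator is inconsistent.

\emph{Design (b).} Here $S=\{\kappa+2,\dots,T\}$, and on this set
\[
\tilde e_t(\varphi)=e_t(\varphi)+(\tfrac12-\varphi)\,T\,2^{\kappa+2-t}.
\]
Uniformly in $\varphi$, the sums $\sum_Se_t^2$ and $\sum_S|\tilde e_t|$ are
$O_p(T)$, and the cross term in $\sum_S\tilde e_t^2$ is $O_p(T^{3/2})$. Thus
$T^{-2}\sum_Sm_t(\tilde e_t(\varphi))$ converges uniformly in probability to
$-\frac43(\varphi-\frac12)^2$. This limit is uniquely minimised over $\V$ at
zero, so $\tilde\varphi_T^\kappa\pto0$.
\end{proof}

Theorem~\ref{thm:io} rests on the fact that a stable recurrence spends little
time at intermediate sizes, wherever it starts. The proof borrows the device,
familiar from the cube lemma of Szemer\'edi (1969), of intersecting a dense set
with its translates.

\begin{lemma}\label{lem}
Let $\chi$ be a monic complex polynomial with all roots in $|z|<1$, and let
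$0<a<A$. Uniformly over sequences $(v_t)_{t\ge1}$ in $\mathbb C^d$ with
$\chi(L^{-1})v=0$, the set $I=\{t:a\le|v_t|\le A\}$ has $o(n)$ elements in
$[1,n]$.
\end{lemma}

\begin{proof}
Use induction on the degree, for all $a$ and $A$ at once. In degree zero, $v=0$.
Otherwise take a root $\lambda$ and an integer $k\ge1$ with
$|\lambda|^kA\le a/2$. For $s\ge k$, the sequence $w_t=v_{t+s}-\lambda^sv_t$
satisfies the recurrence given by $\chi(z)/(z-\lambda)$, because $z-\lambda$
divides $z^s-\lambda^s$. If $t,t+s\in I$, then $a/2\le|w_t|\le2A$. For fixed $s$,
this occurs for $o(n)$ indices $t\le n$, uniformly in $v$, by the induction
hypothesis.

Fix $J>k$. All but $o(n)$ elements $t$ of $I\cap[1,n]$ thus satisfy
$I\cap[t+k,t+J]=\emptyset$. Any $J$ consecutive integers contain at most $k$ such
elements. Hence $|I\cap[1,n]|\le k\lceil n/J\rceil+o(n)$ uniformly in $v$, and
$J$ is arbitrary.
\end{proof}

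\begin{proof}[Proof of Theorem~\ref{thm:io}]
Work on $E_T$. By (i), $|S|/T\to1$. Put $u_t=y_t-x_t$ and
$v_t(\varphi)=\tilde e_t(\varphi)-e_t(\varphi)=\phi(L)u_t$. For $t\in S$ we have
$\phi_0(L)u_t=0$, so
\begin{equation}\label{eq:true}
\tilde f_T(\varphi_0,S)=f_T(\varphi_0,S).
\end{equation}

\emph{Intermediate distortions are rare.} Let $U_t$ stack
$u_t,\dots,u_{t-p+1}$, and let $\Gamma$ be the companion matrix of $\phi_0$. The
set $S$ is a union of at most $\alpha T+1$ runs of consecutive integers. On a run
beginning at $\tau$,
\[
v_t(\varphi)=\{\phi(L)-\phi_0(L)\}u_t=P(\varphi)\,\Gamma^{t-\tau}U_{\tau-1}
\]
for a matrix $P(\varphi)$. By causality and the Cayley--Hamilton theorem,
Lemma~\ref{lem} applies with $\chi$ the characteristic polynomial of $\Gamma$.
Given $0<a<A$ and $\rho>0$, a run of length $n$ therefore has at most
$\rho n+K$ indices with $a\le|v_t(\varphi)|\le A$, where $K$ depends only on
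$\Gamma,a,A,\rho$. The total over $S$ is at most $\rho T+K(\alpha T+1)$. Since
$\rho$ is arbitrary, the total is $o(T)$, uniformly in $\varphi$ and in the
outliers.

\emph{Other distortions hardly lower the loss.} Let
$W_t=1+\sum_{j=0}^p|x_{t-j}|$. Boundedness of $\V$ and Assumption~\ref{a6}(b)
give a constant $C_1$ such that, on $\V$,
\begin{equation}\label{eq:env}
\begin{gathered}
|e_t(\varphi)|\le C_1W_t,\qquad m(e_t(\varphi))\le C_1W_t^2,\\
|m(e_t(\varphi))-m(e_t(\varphi_0))|\le C_1W_t^2\|\varphi-\varphi_0\|.
\end{gathered}
\end{equation}
Fix $\gamma,B>0$. By continuity of $m$ and (ii), there are $0<a<A$ such that
$m(e)-m(e+v)\le\gamma$ whenever $|e|\le C_1B$ and $|v|\notin[a,A]$. In all cases
$m(e)-m(e+v)\le m(e)$. Consequently,
\[
\sup_{\varphi\in\V}\{f_T(\varphi,S)-\tilde f_T(\varphi,S)\}
\le\gamma+C_1B^2\,o(1)+\frac{C_1}{|S|}\sum_{t=1}^TW_t^2\,\mathbf 1\{W_t>B\}.
\]
By uniform integrability, $\sup_t\mathbb E[W_t^2\mathbf 1\{W_t>B\}]\to0$ as
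$B\to\infty$. Apply Markov's inequality and let $T\to\infty$, then $B\to\infty$
and $\gamma\to0$. This shows that
$f_T(\cdot,S)\le\tilde f_T(\cdot,S)+o_p(1)$ uniformly on $\V$.

\emph{Comparison.} This bound, the optimality of $\tilde\varphi_T^\kappa$ and
\eqref{eq:true} give
\[
f_T(\tilde\varphi_T^\kappa,S)\le\tilde f_T(\varphi_0,S)+o_p(1)
=f_T(\varphi_0,S)+o_p(1)=f_T(\hat\varphi_T,S)+o_p(1),
\]
where the last step uses \eqref{eq:env} and (iii). Also
$f_T(\hat\varphi_T^\kappa,S)\le f_T(\hat\varphi_T,S)$. By Assumption~\ref{a2},
both $\tilde\varphi_T^\kappa$ and $\hat\varphi_T^\kappa$ therefore minimise
$f_T(\cdot,H_T)$ up to $o_p(1)$. As after \eqref{eq:three}, Assumption~\ref{a1}
shows that both equal $\hat\varphi_T+o_p(1)=\varphi_0+o_p(1)$.
\end{proof}

\end{document}
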